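# Nonparametric volatility estimation from observations in a window: the price of a lost clock across frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent scalar diffusion is sampled at step $\Delta$. Only the values that fall in a fixed window are kept, in their order but without their time indices. The coefficients are regular and elliptic on the window, and no uniform bounds are imposed outside it. We determine, up to constant factors, the logarithm of the minimax risk for estimating the volatility from $N$ retained values. We assume that $N\Delta$ grows polynomially and that $\Delta$ is below a constant depending on the parameter class; any bounded $\Delta$ is allowed if the drift vanishes on the window. Polynomial rates are possible if and only if $\Delta=O(1/\log N)$. For fixed small $\Delta$ the volatility is still identified, but the negative logarithm of the risk is of order $\sqrt{\log N/\log\log N}$. We find the exact constant when the window starts at a reflecting barrier. The loss concerns a single scalar factor: for fixed small $\Delta$, ratios of volatilities can be estimated at the low-frequency rate for complete data, up to a logarithm, and so can the volatility itself once the time indices are restored.

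**MSC2020:** Primary 62M05; Secondary 62G20, 60J60, 34A55.

## 1 Introduction

Let a scalar diffusion be sampled at times $0,\Delta,2\Delta,\dots$ When $\Delta\to0$, the volatility at a point can be estimated from the increments that start near that point [9, 12]. When $\Delta$ is fixed, the optimal estimator of Gobet, Hoffmann and Reiß [10] uses an eigenfunction of the transition operator. It therefore needs data from the whole state space, which is taken to be compact.

Chorowski [6] constructed one estimator that is optimal in both regimes for a diffusion reflected in $[0,1]$. He notes in [6, Section 2.4] that, at high frequency, a diffusion on the line can be reduced to this model by deleting the observations outside $[0,1]$, and that this reduction is unavailable at low frequency. It is then natural to ask whether only the method fails, or whether the information is lost, and at which frequency this happens. The same data arise whenever an instrument with a limited range stores its valid readings and nothing else.

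We show that the information is lost, that the threshold is $\Delta\asymp1/\log N$, and that the loss is confined to the speed of the clock.

### 1.1 Model and construction of the estimator

Let $E\supseteq[0,1]$ be a closed interval, possibly unbounded. Let $X$ be the diffusion on $E$ with generator $\frac12\sigma^2\partial^2+b\partial$, instantaneously reflected at the finite endpoints of $E$. Write $\theta=(E,\sigma,b)$.

The norm of $C^s=C^s([0,1])$ is the maximum of the supremum norms of the derivatives of order less than $s$ and the Hölder constant of the last of them. Thus $C^1$ means Lipschitz. By $C^0$ we mean bounded and measurable.

**Assumption 1.** Fix $s\ge1$ and $0<d<D$. The class $\Theta$ consists of all $\theta$ such that $\sigma^2,\sigma^{-2},b$ are measurable and locally bounded on $E$, the process $X$ is recurrent, and
$$\inf_{[0,1]}\sigma^2\ge d,\qquad \|\sigma^2\|_{C^s}\vee\|b\|_{C^{s-1}}\le D .$$
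The subclass $\Theta^+$ consists of those $\theta$ for which $0$ is the left endpoint of $E$.

Null recurrence is allowed. Let $\mu\propto\sigma^{-2}\exp(\int_0^\cdot2b/\sigma^2)$ be the speed density, normalized by $\int_0^1\mu=1$.

**Assumption 2.** $X_0$ has density $\mu\mathbf 1_{[0,1]}$.

Put $T_0=0$ and $T_{i+1}=\min\{k>T_i:X_{k\Delta}\in[0,1]\}$. The step $\Delta$ is known, and the data are
$$Y_i=X_{T_i\Delta},\qquad i=0,\dots,N .$$
The indices $T_i$ are not observed. Let $m_\theta$ be the law of $(Y_0,Y_1)$, and let $\hat m$ be the empirical law of the pairs $(Y_i,Y_{i+1})$, $i<N$. For a signed measure $m$ on $[0,1]^2$ and $h\in(0,1]$, set
$$\|m\|_{(h)}=\sup_{J,J'\text{ intervals}}\frac{|m(J\times J')|}{\sqrt{|J|+h}} .$$

**Definition 3.** Let $h=(\log N/N)^{1/(2s+3)}$. Let $\hat\theta$ minimize $\|\hat m-m_\theta\|_{(h)}$, up to $1/N$, over the class under consideration. Its squared volatility is denoted by $\hat\sigma^2$.

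For measurability, the minimization is restricted to a countable subset that is dense for this distance.

### 1.2 Minimax risk across frequencies

Fix a nondegenerate compact interval $I_0\subset(0,1)$. For $\Theta'\subseteq\Theta$ define
$$\mathcal R(\Theta')=\inf_{\bar\sigma^2}\sup_{\theta\in\Theta'}\mathbb E_\theta\|\bar\sigma^2-\sigma^2\|_{L^1(I_0)},\qquad 
\Lambda=\sqrt{\frac{\log N}{\Delta\log(e+\Delta\log N)}},$$
where $\bar\sigma^2$ ranges over all estimators based on $Y_0,\dots,Y_N$.

**Theorem 4.** *Under Assumptions 1 and 2 there is $\Delta_0=\Delta_0(s,d,D)>0$ with the following properties.*

*(i) For every $\gamma>0$ and all large $N$, uniformly in $N^{\gamma-1}\le\Delta\le\Delta_0$,*
$$-\log\mathcal R(\Theta)\asymp\log N\wedge\Lambda .$$

*(ii) If $\Delta\le\Delta_0$ and $\Delta\log N\to\infty$, then*
$$\big(\sqrt{2/D}-o(1)\big)\Lambda\le-\log\mathcal R(\Theta)\le\big(\sqrt{8/D}+o(1)\big)\Lambda .$$

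*(iii) In the same regime,*
$$\mathcal R(\Theta^+)=\exp\Big(-\big(\sqrt{8/D}+o(1)\big)\Lambda\Big).$$

*For the subclasses with $b=0$ on $[0,1]$, all three statements hold with any constant in place of $\Delta_0$.*

In the range of (i), a polynomial rate is therefore attainable exactly when $\Delta=O(1/\log N)$. For fixed $\Delta\le\Delta_0$, the risk decays faster than every power of $\log N$ and more slowly than every power of $N$. The upper risk bounds in (ii) and (iii) are attained by $\hat\sigma^2$, even in the supremum norm on $I_0$.

The lower bound does not rely on wild behaviour outside the window. It compares reflected Brownian motion with a process that has constant volatility and a small continuous drift vanishing on the window.

**Corollary 5.** *For $\Delta\le\Delta_0$ and $\theta\in\Theta$, the law of $(Y_0,Y_1)$ determines $\sigma^2$ on $[0,1]$ and $b$ almost everywhere on $[0,1]$.*

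### 1.3 Low-frequency rates for ratios and with time indices

**Theorem 6.** *Let Assumptions 1 and 2 hold. The constant $\Delta_0(s,d,D)$ can be chosen so that the following holds for every fixed $\Delta\le\Delta_0$.*

*(i) The estimator of Definition 3 satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\sup_{x,y\in I_0}\Big|\frac{\hat\sigma^2(x)}{\hat\sigma^2(y)}-\frac{\sigma^2(x)}{\sigma^2(y)}\Big|\lesssim\Big(\frac{\log N}N\Big)^{\frac s{2s+3}} .$$

*(ii) If $T_0,\dots,T_N$ are also observed, there is an estimator $\check\sigma^2$ with*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\sup_{I_0}|\check\sigma^2-\sigma^2|\lesssim\Big(\frac{\log N}N\Big)^{\frac s{2s+3}} .$$

This is the rate obtained in [10] for complete data on a compact state space, with a logarithm coming from the uniform loss. The slow rate of Theorem 4 is thus caused by the missing indices. The positions of the deleted observations are not needed.

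## 2 Discussion

### 2.1 Connection to spectral methods

The low-frequency results in [6, 10, 18, 20], and their multidimensional counterparts [1, 17], assume that the whole state space is observed. They use the fact that the transition operator is a function of the generator. This remains true for random sampling intervals independent of the process [7]. It fails for $(Y_i)$, whose transition operator depends on the unknown dynamics outside the window.

We use instead the Green operator of $(Y_i)$, which is the restriction to the window of an explicit function of the generator. That Green functions survive the passage to a trace is classical; see [5]. We then test a commutation relation with the generator, an idea that goes back to Hansen and Scheinkman [11]. Such a relation cannot distinguish a generator from its multiples, and the main task is to find how well the remaining factor is determined.

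### 2.2 Connection to other incomplete observation schemes

Iacus, Uchida and Yoshida [13] study diffusions hidden below a threshold, in a parametric high-frequency model. Bibbona and Ditlevsen [3] treat parametric diffusions killed at a threshold. Barsotti et al. [2] use commutation to estimate finite Markov chains observed after unknown independent gaps. We know of no earlier nonparametric identification result or minimax bound for the present scheme at low frequency.

Three classical tools enter the proofs: functional calculus through the wave equation [4], the extremal function of van der Maas [16], and Krein's inverse spectral theory [8, 15].

### 2.3 Extensions and limitations

*Diffusions on the line.* The lower risk bound in Theorem 4(ii) persists if $E=\mathbb R$ is required. In the two models of Proposition 14, replace the barrier by a constant drift $M$ on $(-\infty,0)$. Deleting the time spent below zero gives back the reflected process. By invariance of $\mu$, the expected deleted time over a bounded horizon is $O(1/M)$. The transition densities therefore converge weakly as $M\to\infty$, and locally uniformly on $(0,\infty)^2$ by interior parabolic regularity. The lemmas of Fatou and Scheffé then give, for each $N$, convergence of the law of the data in total variation.

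*The restriction $\Delta\le\Delta_0$.* It requires the window to be wide compared with one typical increment. In Theorem 4 it is needed only for Lemma 11, whose compactness proof gives no explicit value of $\Delta_0$. The lower bounds hold for all bounded $\Delta$. We do not know whether the restriction can be removed for general drifts. The difficulty is that some kernels commute with two different second-order operators [19].

*Other limitations.* For two-sided windows, a factor of two remains between the constants in Theorem 4(ii). When $\Delta=O(1/\log N)$, we do not determine the exponent of the polynomial rate. The estimator is not designed for computation.

## 3 Stability analysis

Constants $C,c>0$, and those implicit in $\lesssim$, may depend on $s,d,D,I_0$, on an upper bound for $\Delta$, and on an auxiliary parameter $\delta$. Unmarked inner products and the norms $\|\cdot\|_p$ refer to Lebesgue measure.

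### 3.1 Preliminaries

Put $U(x)=\int_0^x\mu$ and work with the process $U(X)$ on $I=U(E)$. The window is again $[0,1]$. The process is symmetric for Lebesgue measure, with Dirichlet form $\int_I(f')^2/n$ on its maximal domain [5, Section 2.2], where
$$n\circ U=\frac2{\sigma^2\mu^2},\qquad\int_0^1\sqrt n=\int_0^1\frac{\sqrt2}{\sigma}\ge\sqrt{2/D}.\tag{1}$$
On $[0,1]$ we have $c\le n\le C$ and $\|n\|_{C^s}\le C$.

Let $\mathcal Df=f'/n$, a closed operator from $L^2(I)$ to $L^2(I,n)$. The inner product of the latter space is written $\langle\cdot,\cdot\rangle_n$. Set
$$L=\mathcal D^*\mathcal D,\qquad P=e^{-\Delta L},\qquad A=\mathcal D\mathcal D^* .$$
Then $P$ is the transition operator, $\mathcal D^*v=-v'$ and $Av=-v''/n$. Functions in $\operatorname{dom}\mathcal D^*$ vanish at reflecting endpoints. Every $v\in H^1_0(0,1)$, extended by zero, belongs to $\operatorname{dom}\mathcal D^*$. It belongs to $\operatorname{dom}A$ if also $v\in H^2(I)$.

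We use three standard facts. By polar decomposition, for bounded $g$,
$$\langle v',g(L)w'\rangle=\langle v,Ag(A)w\rangle_n,\qquad v,w\in H_0^1(0,1),\tag{2}$$
in the sense of forms. Next,
$$\|v\|_{H^2(0,1)}\lesssim\|v\|_n+\|Av\|_n,\qquad v\in\operatorname{dom}A.\tag{3}$$
Finally, by the local energy inequality, the support of $\cos(t\sqrt A)v$ spreads with speed at most one in the metric $\sqrt n\,dx$.

Define
$$F(z)=\frac z{e^z-1},\qquad f_\tau(\lambda)=\frac{F(\tau\lambda)}\tau,\qquad\mathsf F=F(\Delta A).$$
The function $F$ decreases, and $e^{-z}\le F(z)\le(1+z)e^{-z}\wedge e^{-z/2}$ for $z\ge0$. Let $Q$ be the transition operator of $U(Y_i)$, and let $L^2_0=\{v':v\in H^1_0(0,1)\}$ be the space of centred functions. The next two lemmas are proved in the appendices.

**Lemma 7.** *The chain $(Y_i)$ is well defined, stationary and reversible, and $0\le Q\le1-c\Delta$ on $L_0^2$. With $G=(1-Q)^{-1}$ on $L_0^2$,*
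$$\kappa(v,w):=\langle v',(G-1)w'\rangle=\langle v,f_\Delta(A)w\rangle_n,\qquad v,w\in H_0^1(0,1).$$
*Equivalently, $((G-1)w')'=-\Delta^{-1}n\,\mathsf Fw$ on $[0,1]$.*

**Lemma 8.** *Let $\Delta\le1/4$. On $[0,1]^2$ the operator $\mathsf F$ has a continuous kernel $K$ with respect to $n\,dx$.*

*(a) For $\delta\in(0,1/4]$ there is $c_\delta\in(0,1/4)$ such that $K(x,y)\ge c_\delta\Delta^{-1/2}$ whenever $x,y\in[\delta\sqrt\Delta,1-\delta\sqrt\Delta]$ and $|x-y|\le c_\delta\sqrt\Delta$.*

*(b) If $\theta\in\Theta^+$, then $K(x,y)\ge cxy$ on $[0,c\sqrt\Delta]^2$.*

### 3.2 Outline of the proof

For the rest of Section 3, let $\theta,\tilde\theta\in\Theta$ satisfy
$$\|m_\theta-m_{\tilde\theta}\|_{(h)}\le\varepsilon\le1.\tag{4}$$
Objects belonging to $\tilde\theta$ carry a tilde.

For a compact interval $J$, let $\mathcal C(J)$ be the Banach space of functions on $\mathbb R$ supported in $J$ that have an absolutely continuous derivative, with norm $\|\chi''\|_1$. Multiplication by a function in $H^2(J)$ is bounded on this space. Put
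$$|r|_J=\sup\Big\{\Big|\int r\chi\Big|:\chi\in\mathcal C(J),\ \|\chi''\|_1\le1\Big\}.$$

Let $S(x,y)=\langle\mathbf 1_{[0,x]},Q\mathbf 1_{[0,y]}\rangle$ be the copula of $(Y_0,Y_1)$. Copulas are Lipschitz, so (4) gives $|U-\tilde U|\lesssim\varepsilon$ on $[0,1]$ and $|S-\tilde S|\lesssim\varepsilon$. Since $G-\tilde G=G(Q-\tilde Q)\tilde G$, integration by parts yields, for $v,w\in\mathcal C([0,1])$,
$$(\kappa-\tilde\kappa)(v,w)=\iint(S-\tilde S)(x,y)\,(Gv')'(x)\,(\tilde Gw')'(y)\,dx\,dy.\tag{5}$$
By Lemma 7,
$$|(\kappa-\tilde\kappa)(v,w)|\lesssim\Delta^{-2}\varepsilon\|v''\|_1\|w''\|_1.\tag{6}$$

The first step recovers $n$ up to a factor.

**Proposition 9.** *There is $\Delta_0(s,d,D)>0$ such that, for $\Delta\le\Delta_0$, some $a\in[c,C]$ depending only on $\theta,\tilde\theta,\Delta$ has the following property. For every $\delta\in(0,1/4]$, the function $r=n-a\tilde n$ satisfies*
$$|r|_{[\delta,1-\delta]}\le e^{C/\Delta}\varepsilon,\qquad\sup_{[\delta,1-\delta]}|r|\le e^{C/\Delta}\varepsilon^{1/6}.$$
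*If $\theta\in\Theta^+$, the second bound holds on $[0,1-\delta]$. If $b=\tilde b=0$ on $[0,1]$, any constant may replace $\Delta_0$.*

The second step recovers the factor.

**Proposition 10.** *In the setting of Proposition 9, let $R_*=\sqrt{8/D}$ if $\theta,\tilde\theta\in\Theta^+$, and $R_*=\sqrt{2/D}$ otherwise. For every $\delta>0$ there is $M$ such that, if $\ell=\log(1/\varepsilon)\ge M/\Delta$, then*
$$|a-1|\le\exp\Big(-(1-\delta)R_*\sqrt{\frac{2\ell}{\Delta\log(2\ell\Delta)}}\Big).$$

The idea is as follows. The data determine about $k=2\ell/\log(2\ell\Delta)$ moments of a spectral measure weighted by $f_\Delta$. These resolve frequencies up to $\Omega\approx\sqrt{k/\Delta}$. On the other hand, a wave started in the window does not return from outside before time $R_*$, so the Fourier transform of the unweighted measure is known on $(-R_*,R_*)$. Comparing the two determines the weight with error about $e^{-R_*\Omega}$.

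We return to the volatility through (1). For $\delta$ small in terms of $I_0$,
$$\sup_{I_0}\Big|\frac{\tilde\sigma^2}{\sigma^2}-a\Big|\lesssim\varepsilon+\sup_{I_0}|\mu-\tilde\mu|+\sup_{[\delta,1-\delta]}|r|.\tag{7}$$
Here $|\mu-\tilde\mu|\lesssim\sqrt\varepsilon$, because $\mu-\tilde\mu$ is Lipschitz and its primitive is $O(\varepsilon)$. Corollary 5 follows by letting $\varepsilon\to0$ and using $b=(\sigma^2\mu)'/(2\mu)$.

### 3.3 Proof of Proposition 9

Assume first that $\Delta\le1/4$. Call $\varphi\in\mathcal C(J)$ *balanced* if $\int\varphi\tilde n=\int x\varphi\tilde n=0$. Its *potential* is
$$u(x)=-\int_0^x(x-y)\varphi(y)\tilde n(y)\,dy .$$
It is supported in $J$ and satisfies $\tilde Au=\varphi$.

Let $\psi$ be a second balanced function, with potential $v$. Both $\tilde\kappa(\varphi,v)$ and $\int\tilde n\varphi\,\mathsf Fv=\langle Au,\mathsf Fv\rangle_n$ are symmetric in $(u,v)$. Hence, for every $a$ and $r=n-a\tilde n$,
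$$\int r\,(\varphi\,\mathsf Fv-\psi\,\mathsf Fu)=\Delta(\kappa-\tilde\kappa)(\varphi,v)-\Delta(\kappa-\tilde\kappa)(\psi,u).\tag{8}$$

*Step 1. Passing from a subinterval to an interval.* Let $B'\subset B$ be intervals with lengths of order $\sqrt\Delta$, such that Lemma 8(a) applies on $B^2$. In $B'$ take three equally spaced, separated, smooth nonnegative bumps $\zeta_1,\zeta_2,\zeta_3$ with $\int\zeta_i\tilde n=1$. Set
$$\psi=\zeta_2-t\zeta_1-(1-t)\zeta_3,\tag{9}$$
where $t\in(0,1)$ makes $\psi$ balanced. The potential $v$ of $\psi$ is nonnegative and $\int v\gtrsim\Delta$. Thus $\mathsf Fv\gtrsim\sqrt\Delta$ on $B$.

Given $\chi\in\mathcal C(B)$, choose $g\in\operatorname{span}(\zeta_1,\zeta_3)$ so that $\varphi=\chi/\mathsf Fv-g$ is balanced. With $u$ the potential of $\varphi$,
$$\int r\chi=\int r\,(g\,\mathsf Fv+\psi\,\mathsf Fu)+\int r\,(\varphi\,\mathsf Fv-\psi\,\mathsf Fu).\tag{10}$$
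The first test function on the right is supported in $B'$. By (3), (6) and (8),
$$|r|_B\le\Delta^{-C}\big(|r|_{B'}+\varepsilon\big).\tag{11}$$

*Step 2. A starting interval.* Let $B_0=[\frac12,\frac12+c_{1/4}\sqrt\Delta]$. Let $\zeta$ be a fixed nonnegative bump rescaled to $B_0$, and choose $a=\int\zeta n/\int\zeta\tilde n$.

**Lemma 11.** *There is $\Delta_0>0$ such that $|r|_{B_0}\le\Delta^{-C}\varepsilon$ for $\Delta\le\Delta_0$.*

*Proof.* Use the coordinate $(x-\frac12)/\sqrt\Delta$, and define norms and potentials in this coordinate. Then $B_0$ becomes a fixed interval $B$, and $\Delta A$ becomes $-n^{-1}\partial^2$. All changes of normalization are powers of $\Delta$. By (6) and (8), it suffices to prove that for small $\Delta$, every bounded $r$ with $\int r\zeta=0$ satisfies
$$|r|_B\le C\sup\Big|\int r(\varphi\,\mathsf Fv-\psi\,\mathsf Fu)\Big|,\tag{12}$$
where the supremum is over balanced $\varphi,\psi$ in the unit ball of $\mathcal C(B)$.

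Suppose this fails. Then there are $\Delta_j\to0$, parameters $\theta_j,\tilde\theta_j$, and functions $r_j$ with $\int r_j\zeta=0$ and $|r_j|_B=1$ for which the supremum tends to zero. Along a subsequence, $r_j\to r_\infty$ weakly-$*$ in $\mathcal C(B)^*$, and $n_j,\tilde n_j$ converge locally uniformly to positive constants $n_\infty,\tilde n_\infty$.

Let $A_j=-n_j^{-1}\partial^2$ denote the rescaled operator. For $u\in C_c^\infty$, the free wave
$$u_t=\tfrac12\big(u(\cdot+t/\sqrt{n_\infty})+u(\cdot-t/\sqrt{n_\infty})\big)$$
satisfies $\partial_t^2u_t+A_ju_t=(1-n_\infty/n_j)\partial_t^2u_t$. Duhamel's formula gives $\|\cos(t\sqrt{A_j})u-u_t\|_{n_j}\to0$ for each $t$. Apply Fourier inversion to the Schwartz functions $F(\omega^2)$ and $\omega^2F(\omega^2)$. Since the maps $\mathsf F_j:L^2(B)\to H^2(B)$ are uniformly bounded, we obtain
$$u_j\to u\text{ in }L^2(B)\quad\Longrightarrow\quad\mathsf F_ju_j\to K_\infty*u\text{ in }H^2(B),\tag{13}$$
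where $K_\infty$ has Fourier transform $F(\omega^2/n_\infty)$.

Take $u,v\in C_c^\infty(B^\circ)$. The functions $-u''/\tilde n_\infty$ and $-v''/\tilde n_\infty$ can be balanced for $\tilde n_j$ by corrections that tend to zero in $\mathcal C(B)$. Passing to the limit gives
$$\langle r_\infty,\ u''\,(K_\infty*v)-v''\,(K_\infty*u)\rangle=0 .$$
For fixed $v$, this says that $(r_\infty\,(K_\infty*v))''$ is smooth. As $K_\infty(0)>0$, the distribution $r_\infty$ is smooth on $B^\circ$, and
$$\partial_x^2\big(r_\infty(x)K_\infty(x-y)\big)=\partial_y^2\big(r_\infty(y)K_\infty(x-y)\big).$$

Write $K_\infty(t)/K_\infty(0)=1-\nu_2t^2/2+\nu_4t^4/24+\cdots$, and substitute $x=z+t/2$, $y=z-t/2$. The terms of order $t$ and $t^3$ give
$$r_\infty'''=5\nu_2r_\infty',\qquad r_\infty^{(5)}-25\nu_2r_\infty'''+28\nu_4r_\infty'=0 .$$
Hence $(7\nu_4-25\nu_2^2)r_\infty'=0$. For even $j$ we have $\int_{\mathbb R}\omega^jF(\omega^2)\,d\omega=\Gamma(\frac{j+3}2)\zeta_{\mathrm R}(\frac{j+3}2)$, where $\zeta_{\mathrm R}$ is the Riemann zeta function. Therefore
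$$\frac{\nu_4}{\nu_2^2}=\frac53\,\frac{\zeta_{\mathrm R}(3/2)\,\zeta_{\mathrm R}(7/2)}{\zeta_{\mathrm R}(5/2)^2}=2.72\ldots\ne\frac{25}7 .$$
So $r_\infty$ is constant on $B^\circ$. Since $\langle r_\infty,\zeta\rangle=0$ and $C_c^\infty(B^\circ)$ is dense in $\mathcal C(B)$, we get $r_\infty=0$.

Finally, choose $\chi_j$ in the unit ball of $\mathcal C(B)$ with $\int r_j\chi_j\ge1/2$, and apply (10) with $B'=B$. In the present coordinate $\mathsf F_jv_j\ge c$ on $B$. Hence $\varphi_j$ is bounded in $\mathcal C(B)$, and the last term of (10) tends to zero. Along a subsequence, $g_j,\psi_j$ converge in $\mathcal C(B)$ and $u_j,v_j$ converge in $L^2(B)$. By (13), $g_j\mathsf F_jv_j+\psi_j\mathsf F_ju_j$ converges in the norm of $\mathcal C(B)$. Its pairing with $r_j$ therefore also tends to zero, a contradiction. ∎

*Step 3. Propagation.* Start from $B_0$ and apply (11) along a chain of $O(\Delta^{-1/2})$ overlapping intervals. A partition of unity gives
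$$|r|_{[\delta\sqrt\Delta,\,1-\delta\sqrt\Delta]}\le\Delta^{-C/\sqrt\Delta}\varepsilon\le e^{C'/\Delta}\varepsilon .$$
The function $r$ is Lipschitz. Testing it against a bump of width $t$ gives $|r(x)|\lesssim t+t^{-2}e^{C/\Delta}\varepsilon$ on this interval. Taking $t\asymp\varepsilon^{1/3}$ proves the second bound.

*Step 4. The barrier.* Let $\theta\in\Theta^+$ and let $\delta$ be small. Repeat Step 1 with $B=[t,2\delta\sqrt\Delta]$ and $B'=[\delta\sqrt\Delta,2\delta\sqrt\Delta]$, where $t\le\delta\sqrt\Delta/2$. Lemma 8(b) gives $\mathsf Fv(x)\ge\Delta^Cx$ on $B$. Division by $\mathsf Fv$ now costs at most $\Delta^{-C}t^{-3}$, so $|r|_B\le t^{-3}e^{C/\Delta}\varepsilon$. By the Lipschitz property,
$$|r|\lesssim t+t^{-5}e^{C/\Delta}\varepsilon\quad\text{on }[0,\delta\sqrt\Delta].$$
Take $t=\varepsilon^{1/6}$. If this value exceeds $\delta\sqrt\Delta/2$, the claimed bound is trivial.

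*Step 5. Vanishing drift.* If $b=\tilde b=0$ on $[0,1]$, then $\sigma^2\mu=\beta$ and $\tilde\sigma^2\tilde\mu=\tilde\beta$ are constant there. With $a=\tilde\beta/\beta$, (1) gives
$$\int r\chi=\frac2\beta\int_0^1(\chi\circ U-\chi\circ\tilde U).$$
Thus $|r|_{[0,1]}\lesssim\varepsilon$ for every $\Delta$, and the uniform bound follows as in Step 3. ∎

### 3.4 Proof of Proposition 10

For $R,\Omega>0$ consider the van der Maas function
$$\Phi(\omega)=\frac{\cos^2\big(\frac R2\sqrt{\omega^2-\Omega^2}\big)}{\cosh^2(R\Omega/2)} .$$
Iterating Duhamel's formula for $y''+\omega^2y=\Omega^2y$ shows that $\cos(t\sqrt{\omega^2-\Omega^2})$ is the Fourier transform of a positive measure on $[-t,t]$. Hence $\Phi\ge0$ is the characteristic function of a symmetric law on $[-R,R]$. Its variance is $-\Phi''(0)\le R/\Omega$, so
$$\Phi(\omega)\ge1-\frac{R\omega^2}{2\Omega},\qquad\Phi(\omega)\le4e^{-R\Omega}\ \text{ for }|\omega|\ge\Omega.\tag{14}$$

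**Lemma 12.** *Fix $R>0$ and $\delta\in(0,1/2)$, and let $\Omega=(1+\delta)^{-3/2}\sqrt{k/\Delta}$. If $k\Delta$ is large enough, there is a real polynomial $p(\omega)=\sum_{i\le k}p_i\omega^i$ with*
$$|p_i|\le\frac{C^k\Delta^{i/2}}{\sqrt{i!}},\qquad|\Phi(\omega)-p(\omega)f_\Delta(\omega^2)|\le C(1+\omega^2)e^{-R\Omega}\quad(\omega\in\mathbb R).$$

*Proof.* Let $q(\omega)=\Delta^{-1}\int_0^\Delta e^{-\tau\omega^2}d\tau$. Then $f_\Delta(\omega^2)=e^{-\Delta\omega^2}/(\Delta q(\omega))$ and $1/q\le1+\Delta\omega^2$. Moreover $\Phi(\omega)q(\omega)=\mathbb Ee^{iZ\omega}$, where $Z$ is the sum of a variable bounded by $R$ and a centred Gaussian variable with random variance at most $2\Delta$. Put
$$\chi(\omega)=\sqrt{\Delta/\pi}\int_{|x|\le(1+\delta)\Omega}e^{-\Delta(\omega-x)^2}dx .$$
By (14), $|\Phi q(1-\chi)|\le4e^{-R\Omega}+e^{-\delta^2\Delta\Omega^2}$. The function $\Phi q\chi$ is a mixture, of total mass $O(\sqrt k)$, of the functions $e^{iZ\omega-\Delta(\omega-x)^2}$.

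Let $\mathsf h_j$ be the orthonormal Hermite functions, which satisfy $|\mathsf h_j|\le1$. Their generating function gives
$$e^{iZ\omega-\Delta(\omega-x)^2}=\sum_j\xi_j\mathsf h_j(\sqrt{2\Delta}\,\omega),\qquad|\xi_j|^2=\sqrt\pi\,e^{-\lambda}\frac{\lambda^j}{j!},\quad\lambda=\Delta x^2+\frac{Z^2}{4\Delta}.$$
By Cauchy–Schwarz, $\sum_{j>k}|\xi_j|\le C(1+\delta)^{-k/2}e^{\delta\lambda/2}$. We have $\Delta x^2\le k/(1+\delta)$, $\log(1+\delta)>\delta/(1+\delta)$ and $\mathbb Ee^{\delta Z^2/(8\Delta)}\le Ce^{R^2/\Delta}$. Truncating the Hermite series of $\Phi q\chi$ at degree $k$ therefore causes a uniform error of at most $Ce^{-ck+R^2/\Delta}$.

Since $R\Omega\le Rk/\sqrt{k\Delta}$, all these errors are $O(e^{-R\Omega})$ for large $k\Delta$. Write the truncated series as $\Delta^{-1}p(\omega)e^{-\Delta\omega^2}$ and divide by $q$. This proves the approximation bound.

In the $j$-th normalized Hermite polynomial, the coefficient of $y^i$, where $j=i+2l$, has modulus at most $2^{i-j/2}\sqrt{j!}/(i!\,l!)$. This is at most $C^j/\sqrt{i!}$, because $j!\le3^j\,i!\,l!^2$. The bound on $p_i$ follows. ∎

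*Proof of Proposition 10.* We use only (6) and the conclusions of Proposition 9. These are preserved, up to constants, when the two parameters are exchanged. So assume $a\ge1$, and let $\delta$ be small.

Put $\hat n=a\tilde n$ and $\hat A=\tilde A/a=-\hat n^{-1}\partial^2$. Then
$$\tilde\kappa(u,w)=\langle u,f_{a\Delta}(\hat A)w\rangle_{\hat n}.\tag{15}$$
The two models now have nearly the same operator on the window, but sampling steps $\Delta$ and $a\Delta$.

*Step 1. Comparison of waves.* Let $R=(1-\delta)R_*$. Use (9), with $n$ in place of $\tilde n$, on a short interval whose length depends on $\delta$ but not on $\Delta$. This gives $v$ and $\psi=Av\in C_c^\infty$, with $\|v\|_n\asymp1$ and $\|\psi\|_{H^2}\lesssim1$. Place the interval at the midpoint of $[0,1]$ for the metric $\sqrt n\,dx$, or near $0$ in the case of $\Theta^+$.

Write $v_t=\cos(t\sqrt A)v$, $\psi_t=Av_t$ and $\hat v_t=\cos(t\sqrt{\hat A})v$. By (1) and finite propagation speed, there are constants $\delta',t_0\in(0,1/4)$ such that:

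- for $|t|\le t_0$, the function $v_t$ is supported in $[\delta',1-\delta']$;
- for $|t|\le R/2$, it is supported in $[\delta',1-\delta']$, or in $[0,1-\delta']$ in the case of $\Theta^+$.

For these times $v_t\in\operatorname{dom}\hat A$, and Duhamel's formula reads
$$v_t-\hat v_t=\int_0^t\frac{\sin((t-t')\sqrt{\hat A})}{\sqrt{\hat A}}\Big(\frac r{\hat n}\psi_{t'}\Big)dt'.\tag{16}$$

Define even measures $\rho,\hat\rho$ on $\mathbb R$ by
$$\int g(\omega^2)\,d\rho=\langle v,g(A)v\rangle_n,\qquad\int g(\omega^2)\,d\hat\rho=\langle v,g(\hat A)v\rangle_{\hat n}.$$
Their masses are of order one and their second moments are bounded. We have $\int\cos(t\omega)\,d\rho=2\|v_{t/2}\|_n^2-\|v\|_n^2$, and likewise for $\hat\rho$. So (16) and the uniform bound on $r$ give
$$\Big|\int e^{it\omega}\,d(\rho-\hat\rho)\Big|\le e^{C/\Delta}\varepsilon^{1/6},\qquad|t|\le R.\tag{17}$$

Let $\nu=f_\Delta(\omega^2)\rho-f_{a\Delta}(\omega^2)\hat\rho$. For $|t|\le t_0$, (15) and (16) give
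$$\int e^{it\omega}d\nu=(\kappa-\tilde\kappa)(v_t,v)+\int_0^t\!\!\int r\,\psi_{t'}z_{t-t'}\,dx\,dt',\qquad z_t=\frac{\sin(t\sqrt{\hat A})}{\sqrt{\hat A}}f_{a\Delta}(\hat A)v .$$
By (3), the functions $v_t$, $\psi_t$ and $\Delta z_t$ are bounded in $H^2(0,1)$. Thus (6) and the weak bound on $r$ imply
$$\Big|\int e^{it\omega}d\nu\Big|\le e^{C/\Delta}\varepsilon,\qquad|t|\le t_0.\tag{18}$$

*Step 2. Moments.* Let $k_1=\lfloor2\ell/\log(2\ell\Delta)\rfloor$ and $y=k_1\Delta$. Then $\varepsilon\le y^{-k_1/2}$, and $y$ is large when $M$ is large.

Since $f_{a\Delta}\le f_\Delta$ and $f_\Delta(\omega^2)\le\Delta^{-1}e^{-\Delta\omega^2/2}$,
$$\frac1{k_1!}\int|\omega|^{k_1}d|\nu|\le C\Delta^{-1}(e/y)^{k_1/2}.$$
Together with (18), this bounds the Taylor polynomial of degree $k_1-1$ of $t\mapsto\int e^{it\omega}d\nu$ by $C^{k_1}y^{-k_1/2}$ on $[-t_0,t_0]$. By Bernstein's growth lemma for polynomials and Cauchy's estimate, its coefficients obey a bound of the same form. Hence
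$$\Big|\int\omega^i\,d\nu\Big|\le i!\,C^{k_1}y^{-k_1/2},\qquad i<k_1 .$$
Apply Lemma 12 with $k=\lfloor(1-\delta)k_1\rfloor$. Since $\Delta^{i/2}\sqrt{i!}\le y^{k/2}$ for $i\le k$, we obtain, for large $M$,
$$\Big|\int p\,d\nu\Big|\le(Cy^{-\delta/2})^{k_1}\le e^{-k_1}.\tag{19}$$

*Step 3. Comparison of the clocks.* We have $R\Omega\asymp k_1/\sqrt y$. For large $M$, the right sides of (17) and (19) are therefore at most $e^{-R\Omega}$. Because $F$ decreases, $f_{a\Delta}/f_\Delta\le1/a$. Using in turn (17), Lemma 12, (19) and Lemma 12 again,
$$\begin{aligned}\int\Phi\,d\hat\rho&=\int\Phi\,d\rho+O(e^{-R\Omega})=\int pf_\Delta\,d\rho+O(e^{-R\Omega})\\&=\int pf_{a\Delta}\,d\hat\rho+O(e^{-R\Omega})\le\frac1a\int\Phi\,d\hat\rho+O(e^{-R\Omega}).\end{aligned}$$
By (14), $\int\Phi\,d\hat\rho\ge c$. Hence $a-1\lesssim e^{-R\Omega}$. Insert the values of $R$ and $\Omega$ and rename $\delta$. ∎

## 4 Upper bounds

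### 4.1 Estimation error of the pair laws

For $j\ge1$ and $J,J'\subset[0,1]$, put $m_\theta^j(J\times J')=\mathbb P_\theta(X_0\in J,X_{j\Delta}\in J')$ and
$$\hat m^j(J\times J')=\frac1{N-j+1}\sum_{i=0}^{N-j}\mathbf 1\big(Y_i\in J,\ X_{(T_i+j)\Delta}\in J'\big).$$
The latter can be computed from $(Y_i,T_i)_{i\le N}$.

**Lemma 13.** *Let $N$ be large, $\Delta\ge1/\log N$, and $h$ as in Definition 3. With probability at least $1-N^{-2}$,*
$$\|\hat m-m_\theta\|_{(h)}+\frac1{\sqrt{\log N}}\max_{1\le j\le2\lceil\log N\rceil}\|\hat m^j-m_\theta^j\|_{(1)}\le C\sqrt{\frac{\log N}{N\Delta}}.\tag{20}$$

*Proof.* We use the following form of Bernstein's inequality [14, Theorem 1.1]. Suppose the transition operator of a stationary Markov chain has norm at most $1-\gamma$ on centred $L^2$ functions. Then the average over $l$ steps of a centred function, bounded by one and with variance $V$, exceeds $t$ in modulus with probability at most $2\exp(-cl\gamma t^2/(V+t))$.

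Consider the blocks $(Y_i,T_{i+1}-T_i,Y_{i+1},\dots,Y_{i+j})$, which include the intermediate gaps. Along each residue class of $i$ modulo $j+1$ they form a stationary Markov chain. Consecutive blocks are linked by one step of $Q$, so $\gamma\ge c\Delta$ by Lemma 7.

The indicator of a rectangle $J\times J'$ has variance $O(|J|)$. Apply the inequality in each residue class, and take a union bound over rectangles with corners on a grid of mesh $1/N$. Monotonicity extends the bound to all rectangles, with an additional error $O(1/N)$. ∎

On this event, $\theta$ and $\tilde\theta=\hat\theta$ satisfy (4) with $\varepsilon=C\sqrt{\log N/(N\Delta)}$. The complement contributes $O(N^{-2})$ to every risk below, since $d\le\hat\sigma^2\le D$.

### 4.2 Proof of the upper risk bounds in Theorem 4

If $\Delta\ge1/\log N$, then $2\ell=(1+o(1))\log N$. Propositions 9 and 10 and inequality (7) give the bounds in (ii) and (iii). They also give the bound in (i) when $\Delta\log N$ exceeds a large constant $M_1$.

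Now let $N^{\gamma-1}\le\Delta\le M_1/\log N$. Here $\Lambda\gtrsim\log N$, so we need a polynomial rate. Put $w=\sqrt{\Delta\log N/M_2}$ with $M_2$ large. Cover $I_0$ by the middle thirds of intervals $B=[x_0,x_0+w]\subset[0,1]$.

The process $(X_{w^2t}-x_0)/w$ has coefficients $\sigma(x_0+w\,\cdot)$ and $w\,b(x_0+w\,\cdot)$. It belongs to $\Theta$, and a vanishing drift on the window is preserved. Up to this rescaling, the values $Y_i\in B$ form its retained chain at step $\Delta'=M_2/\log N$.

Let $N'=\lfloor cNw\rfloor$ with $c$ small, so that $N'\ge N^{1/3}$ for large $N$. By Lemma 7, the number of visits to $B$ has variance $O(N(w+w^2/\Delta))$. By Chebyshev's inequality, it exceeds $N'$ except with probability $O(1/(Nw)+1/(N\Delta))$. Apply Definition 3 to the first $N'+1$ visits, and use the value $d$ if there are fewer.

We have $\Delta'\log N'\in[M_2/3,M_2]$. For a stationary start, the case already proved bounds the error on the middle third of $B$ by $N^{-c}$, except with probability $N'^{-2}$. Conditionally on $Y_i\in B$, the subsequent visits do have a stationary start. Summing over the possible indices $i\le N$ of the first visit bounds the actual failure probability by $CNwN'^{-2}\lesssim1/N'$. The risk is thus at most $N^{-c}$ at every point of $I_0$, with $c$ depending also on $\gamma$. ∎

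### 4.3 Proof of Theorem 6

Here constants may depend on the fixed $\Delta$, and $\varepsilon\asymp\sqrt{\log N/N}$.

*Part (i).* We first show that
$$|(S-\tilde S)(x,y)-(S-\tilde S)(x',y)|\lesssim\varepsilon\sqrt h\qquad\text{for }|x-x'|\le2h.\tag{21}$$
For $f\in L^2_0$ write $(1-Q)f=w'$, so that $\|w\|_\infty\le2\|f\|_1$ and $Qf=(G-1)w'$. By Lemma 7 and (3), $\|Qf\|_{C^1}\lesssim\|f\|_1$. Hence $\partial_xS(x,y)=Q\mathbf 1_{[0,y]}(x)$ is Lipschitz in $(x,y)$.

Let $\Psi=U\circ\tilde U^{-1}$. By (4), $\Psi-\mathrm{id}$ is $O(\varepsilon)$. Its increments over length $2h$ are $O(\varepsilon\sqrt h)$, and so are the increments in $x$ of $S(\Psi x,\Psi y)-\tilde S(x,y)$. Since $\partial_xS$ is Lipschitz, the increments of $S(\Psi x,\Psi y)-S(x,y)$ are $O(\varepsilon h+\varepsilon\sqrt h)$. This proves (21).

Now use (10) and (8), with $\chi$ a smooth compactly supported kernel of order at least $s$ and bandwidth $h$, centred in $[\delta,1-\delta]$. Since $\|\chi\|_1\lesssim1$, the functions $g$ and $u$ are bounded in $\mathcal C$. By Proposition 9 and (6), every term except $(\kappa-\tilde\kappa)(\varphi,v)$ is $O(\varepsilon)$.

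For that term use (5) and
$$(G\varphi')'=(\chi/\mathsf Fv)''-g''-\Delta^{-1}n\,\mathsf F\varphi .$$
The first summand has integral zero, support of length $2h$, and $L^1$ norm $O(h^{-2})$. The other two have $L^1(0,1)$ norm $O(h^{-1/2})$. By (21), $|\int r\chi|\lesssim\varepsilon h^{-3/2}$. Therefore
$$\sup_{[\delta,1-\delta]}|r|\lesssim h^s+\varepsilon h^{-3/2}\lesssim h^s .$$
The same kernel and (4) give $|\mu-\tilde\mu|\lesssim h^s+\varepsilon h^{-1/2}$ on $I_0$. By (7), $\tilde\sigma^2/\sigma^2=a+O(h^s)$ on $I_0$, which proves (i).

*Part (ii).* Define $\tilde\theta=\check\theta$ as in Definition 3, but minimize the left side of (20). The argument for part (i) still applies, so it remains to show $|a-1|\lesssim h^s$.

Let $M=\lceil\log N\rceil$ and $\varepsilon'=\log N/\sqrt N$. Passing to the coordinates $U,\tilde U$ and integrating by parts as before gives
$$|\langle u',(P^j-\tilde P^j)w'\rangle|\lesssim\varepsilon'\|u''\|_1\|w''\|_1,\qquad0\le j\le2M,\quad u,w\in\mathcal C([0,1]).\tag{22}$$
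Consider the polynomials
$$\pi_0(z)=\Big(\frac{1+z}2\Big)^{2M},\qquad\pi_1(z)=\sum_{i<M}\frac2{2i+1}\Big(\frac{1+z}2\Big)^{2M-2i-1}\Big(\frac{1-z}2\Big)^{2i+1}.$$
Their coefficients have absolute sums at most $1$ and $2M$. The series for $\log(1/z)=2\operatorname{artanh}\frac{1-z}{1+z}$ shows that
$$|\pi_1(z)-\pi_0(z)\log(1/z)|\le4^{-M}\log(1/z),\qquad0<z\le1.\tag{23}$$

Take $v$ and $\psi=Av$ from (9), with $n$ in place of $\tilde n$, on $[\frac14,\frac34]$. With $\hat A,\hat n$ as in (15), set
$$\beta=\langle\psi,\pi_0(e^{-\Delta A})\psi\rangle_n,\qquad w=\pi_0(e^{-a\Delta\hat A})\hat Av,\qquad\hat\beta=\langle\hat Av,w\rangle_{\hat n}=\int n\psi w .$$
By (2), $\beta=\langle\psi',\pi_0(P)v'\rangle$ and $\hat\beta=\langle\psi',\pi_0(\tilde P)v'\rangle+\int r\psi w$. The function $w-4^{-M}\hat Av$ is bounded in $H^2(0,1)$. Hence (22) and Proposition 9 give $\hat\beta=\beta+O(\varepsilon')$.

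By (2) and (23),
$$\langle v',\pi_1(P)v'\rangle=\Delta\beta+O(4^{-M}),\qquad\langle v',\pi_1(\tilde P)v'\rangle=a\Delta\hat\beta+O(4^{-M}).$$
Applying (22) once more gives $|a-1|\beta\lesssim M\varepsilon'$.

Finally $\pi_0(z)\ge z^M$, so Jensen's inequality yields
$$\beta\ge\|\psi\|_n^2\exp\big(-M\Delta\|\psi'\|_2^2/\|\psi\|_n^2\big)\gtrsim N^{-C_0\Delta},$$
with $C_0$ independent of $\Delta$ and $I_0$. Thus $|a-1|\lesssim N^{C_0\Delta-1/2}\log^2N$. It suffices to decrease $\Delta_0$ so that $C_0\Delta_0<\frac12-\frac s{2s+3}$. ∎

## 5 Lower bounds

**Proposition 14.** *Let $\Delta$ be bounded, let $\Delta\log N\to\infty$, and let $\delta>0$ be small. Let $\theta_0$ have $E=[0,\infty)$, $\sigma^2=D$ and $b=0$. For large $N$ there is $\theta_1\in\Theta^+$ on $[0,\infty)$ such that:*

- *its squared volatility is the constant $D(1-\eta)$, where $-\log\eta\le(1+C\delta)\sqrt{8/D}\,\Lambda$ with an absolute constant $C$;*
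- *its drift is continuous, vanishes on $[0,1]$, and tends to zero uniformly;*
- *the total variation distance between the laws of $(Y_0,\dots,Y_N)$ under $\theta_0$ and $\theta_1$ tends to zero.*

The two-point argument gives $\mathcal R\gtrsim\eta$ for every class in Theorem 4. This proves the lower risk bounds in (ii) and (iii), and in (i) when $\Delta\log N$ is large.

For the rest of (i), take $E=[0,1]$, $b=0$ and constant $\sigma$. The data are then a function of a uniform variable and $N$ independent $\mathcal N(0,\sigma^2\Delta)$ variables, so $\mathcal R\gtrsim N^{-1/2}$.

It remains to prove the proposition. We use the following theorem of Krein [15]; see [8, Sections 3, 4, 13 and 14].

**Theorem 15 (Krein).** *Let $w\in L^1(\mathbb R)$ be real and even with $|w|\le1/2$, and put $H(t)=\frac1{2\pi}\int e^{i\omega t}w(\omega)\,d\omega$. For $x>0$ let $\Gamma_x$ solve*
$$\Gamma_x(t)+\int_0^{2x}H(t-t')\Gamma_x(t')\,dt'=H(t),\qquad0\le t\le2x .$$
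*Then $\alpha(x)=2\Gamma_x(2x)$ is continuous. With $\mu=\exp(-2\int_0^\cdot\alpha)$, the Neumann operator $L_0f=-\mu^{-1}(\mu f')'$ on $L^2((0,\infty),\mu)$ satisfies*
$$\langle f,g(L_0)f\rangle_\mu=\frac1\pi\int_{\mathbb R}g(\omega^2)\Big|\int f\,y_\omega\,\mu\Big|^2(1+w(\omega))\,d\omega$$
*for bounded $g$ and compactly supported $f$. Here $y_\omega$ solves $L_0y_\omega=\omega^2y_\omega$, $y_\omega(0)=1$, $y_\omega'(0)=0$.*

In [8] this is formulated for the Dirac system $\phi_1'=-\omega\phi_2-\alpha\phi_1$, $\phi_2'=\omega\phi_1+\alpha\phi_2$. The substitution $y_\omega=\phi_1/\sqrt\mu$ gives the form above.

*Proof of Proposition 14.* Set
$$k=\Big\lceil\frac{(1+\delta)\log N}{\log(\Delta\log N)}\Big\rceil,\quad\tau_0=\frac{D\Delta}2,\quad\Omega_0=\sqrt{\frac{(1+2\delta)k}{\tau_0}},\quad\Omega=\Omega_0+1,$$
and $\eta=e^{-2(1+\delta)\Omega}$, $\tau_1=(1-\eta)\tau_0$. Then $k\Delta\to\infty$ and $\sqrt k\lesssim\Omega=o(k)$, and $\eta$ has the stated size.

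We seek a small even function $w$ whose Fourier transform vanishes on $[-2,2]$, and such that the moments of order at most $k$ of
$$d\nu=\big(f_{\tau_1}(\omega^2)(1+w(\omega))-f_{\tau_0}(\omega^2)\big)\,d\omega$$
vanish.

*Step 1. Weighted polynomials.* Let $\mathcal P\subset L^2(\mathbb R)$ consist of the functions $g(\omega)=p(\omega)F(\tau_1\omega^2)$, where $p$ is real, even and of degree at most $k$. Let $\|g\|_2=1$ and $y=\sqrt{2\tau_1}\,\omega$. The bounds on $F$ and Cauchy–Schwarz give
$$|g(\omega)|\lesssim(1+y^2)\Big(\sum_{j\le k}\mathsf h_j(y)^2\Big)^{1/2}.$$
The sum is at most $k+1$. By Mehler's formula with parameter $e^{-2\delta}$, it is also at most $C\exp(2\delta k-y^2\tanh\delta)$. For $|\omega|\ge\Omega_0$ we have $y^2\ge2(1+\delta)k$, and $(1+\delta)\tanh\delta>\delta$. So the sum is at most $Ce^{-cy^2}$ there. Consequently
$$\|g\|_\infty+\int|g|(1+\tau_1\omega^2)\le k^C,\qquad\int_{|\omega|>\Omega_0}(|g|+g^2)\le e^{-ck}.\tag{24}$$

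*Step 2. Extension with a spectral gap.* In the upper half-plane let $z(\omega)=\sqrt{\Omega^2-\omega^2}$ be the branch with positive real part. It satisfies $\operatorname{Re}z\ge\operatorname{Im}\omega$. Put $Z=e^{-2z}/(1+z)$. Then $|e^{-2i\omega}Z|\le1$, and the boundary values of $Z$ are positive on $[-\Omega,\Omega]$.

For $g\in\mathcal P$ define, through boundary values on $\mathbb R$,
$$V_g(\omega)=\frac1{\pi i}\int_{-\Omega_0}^{\Omega_0}\frac{g(x)}{Z(x)}\,\frac{dx}{x-\omega},\qquad w_g=\operatorname{Re}(ZV_g).$$
The function $w_g$ is even, depends linearly on $g$, and equals $g\mathbf 1_{[-\Omega_0,\Omega_0]}$ on $[-\Omega,\Omega]$. Since $e^{-2i\omega}ZV_g$ belongs to the Hardy space $H^2$ of the upper half-plane, the Fourier transform of $w_g$ vanishes on $(-2,2)$.

For real $|\omega|>\Omega$ we have $|Z|=(1+\omega^2-\Omega^2)^{-1/2}$. So (24) gives $|w_g(\omega)|\le k^Ce^{2\Omega}(|\omega|-\Omega_0)^{-2}\|g\|_2$ there, and
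$$\|w_g\|_1+\|w_g\|_\infty\le k^Ce^{2\Omega}\|g\|_2.\tag{25}$$

*Step 3. Matching moments.* By (24), (25) and $\Omega=o(k)$, we have $\int gw_g\ge\frac12\|g\|_2^2$ on $\mathcal P$. Moreover $|\partial_\tau\log f_\tau(\lambda)|\le\tau^{-1}+\lambda$, so
$$|f_{\tau_0}(\omega^2)/f_{\tau_1}(\omega^2)-1|\le2\eta(1+\tau_1\omega^2).$$
By the Lax–Milgram lemma and (24), there is $g_*\in\mathcal P$ with $\|g_*\|_2\le k^C\eta$ such that $w=w_{g_*}$ satisfies
$$\int gw=\int g\,(f_{\tau_0}/f_{\tau_1}-1)\qquad\text{for all }g\in\mathcal P .$$
This is the condition on the even moments of $\nu$, and the odd moments vanish by symmetry. By (25), $\|w\|_1+\|w\|_\infty\le k^Ce^{-2\delta\Omega}\to0$.

*Step 4. The diffusion.* Apply Theorem 15 to $w$. Since $H=0$ on $[-2,2]$, we have $\alpha=0$, $\mu=1$ and $y_\omega(x)=\cos\omega x$ on $[0,1]$. The operator in the integral equation is bounded below by $1/2$, so
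$$\|\alpha\|_\infty\le2\|H\|_\infty+4\|H\|_2^2\to0 .$$
Let $\theta_1$ have $\sigma^2=D(1-\eta)$ and $b=-\sigma^2\alpha$. Its transition operator is $e^{-\tau_1L_0}$. The process is recurrent: since $1+w\ge1/2$, we have $\langle\mathbf 1_{[0,1]},(L_0+\lambda)^{-1}\mathbf 1_{[0,1]}\rangle_\mu\to\infty$ as $\lambda\downarrow0$. Thus $\theta_1\in\Theta^+$.

*Step 5. Distance between the laws.* In both models $U$ is the identity on $[0,1]$. By Theorem 15 and formula (26) below,
$$\langle v',(G_1-G_0)v'\rangle=\frac1\pi\iint v(x)v(y)\int\sin(\omega x)\sin(\omega y)\,d\nu(\omega)\,dx\,dy .$$
The moments of $\nu$ vanish up to order $k$, so the inner integral is at most
$$\int\frac{|2\omega|^{k+1}}{(k+1)!}\,\frac3{\tau_1}e^{-\tau_1\omega^2/2}\,d\omega\le\Big(\frac C{k\Delta}\Big)^{k/2}$$
in modulus. This bounds the Hilbert–Schmidt norm of $G_1-G_0$, and hence that of $Q_1-Q_0=(1-Q_1)(G_1-G_0)(1-Q_0)$.

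The density of $Q_0$ dominates the one-step Gaussian density, so it is at least $e^{-C/\Delta}$. Both chains start from the uniform law, which is stationary. Bounding the Kullback–Leibler divergence of each transition by its $\chi^2$ divergence, the divergence between the two samples is at most
$$Ne^{C/\Delta}\big(C/(k\Delta)\big)^k=N^{-\delta+o(1)} .$$
Pinsker's inequality completes the proof. ∎

## Appendix A. The Green operator of the retained chain

*Proof of Lemma 7.* We work in the coordinate $U$. For $\beta\in(0,1)$ let $Q_\beta f(x)=\mathbb E_x[\beta^{T_1}f(U(Y_1));T_1<\infty]$. Summing over the length of the excursion shows that $1-Q_\beta$ is the Schur complement of $1-\beta P$ on $L^2(0,1)$. Hence $Q_\beta$ is symmetric, $(1-Q_\beta)^{-1}$ is the compression of $(1-\beta P)^{-1}$, and
$$\langle f,(1-Q_\beta)f\rangle=\min\{\langle g,(1-\beta P)g\rangle:g=f\text{ on }[0,1]\}.$$
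As $\beta\uparrow1$, the left side decreases to $\langle f,(1-Q)f\rangle$, since $P\ge0$.

By recurrence there are compactly supported $g_j$, equal to one on $[0,1]$, whose Dirichlet energy tends to zero. As $1-P\le\Delta L$, we get $\langle1,(1-Q)1\rangle=0$. So $T_1<\infty$ almost surely, and $Q$ is a symmetric Markov operator.

For $v\in H_0^1(0,1)$, exchanging the suprema over $f$ and $\beta$ gives
$$\sup_f\big\{2\langle v',f\rangle-\langle f,(1-Q)f\rangle\big\}=\lim_{\beta\uparrow1}\langle v',(1-\beta P)^{-1}v'\rangle.\tag{26}$$
The operator $A$ has trivial kernel. Indeed, an element of the kernel is constant. It vanishes if there is a reflecting endpoint, and otherwise $\int_In=\infty$ by recurrence.

By (2) and monotone convergence, the right side of (26) therefore equals $\|v'\|_2^2+\langle v,f_\Delta(A)v\rangle_n$. This lies between $\|v'\|_2^2$ and $(1+C/\Delta)\|v'\|_2^2$. So $1-Q$ is invertible on $L_0^2$, with $1\le G\le1+C/\Delta$, and (26) equals $\langle v',Gv'\rangle$. Polarization finishes the proof. ∎

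## Appendix B. Positivity of the kernel

*Proof of Lemma 8.* Take $j=0$ and $x\in[\delta\sqrt\Delta,1-\delta\sqrt\Delta]$ for (a). Take $j=1$ and $x=0$ for (b). By (3) and the spectral theorem, there is a measure $\varrho$ such that the functional $f\mapsto(g(A)f)^{(j)}(x)$ has squared norm $\int g^2d\varrho$. In particular, for $\alpha\ge1$,
$$\int\frac{d\varrho(\lambda)}{(\lambda+\alpha)^2}=\sup_f\frac{|f^{(j)}(x)|^2}{\|(A+\alpha)f\|_n^2}\le C\alpha^{j-3/2},$$
by the Sobolev inequality on a subinterval of $[0,1]$ of length $\alpha^{-1/2}$. Hence $\varrho[0,\alpha]\le C\alpha^{j+1/2}$, and the part of the integral over $\lambda>M\alpha$ is at most $C(M\alpha)^{j-3/2}$.

Now take $\alpha=(\delta^2\Delta)^{-1}$ in case (a) and $\alpha=\Delta^{-1}$ in case (b). A test function of width $\alpha^{-1/2}$ shows that the supremum is at least $c\alpha^{j-3/2}$. In case (b) we choose it with $f(0)=0$ and $f'(0)=1$. For a large constant $M$ it follows that $\varrho[0,M\alpha]\ge c\alpha^{j+1/2}$, and so
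$$\int F(\Delta\lambda)\,d\varrho(\lambda)\gtrsim\Delta^{-j-1/2}.$$

Let $e_x$ and $e_0'$ represent the functionals $f\mapsto(\mathsf F^{1/2}f)(x)$ and $f\mapsto(\mathsf F^{1/2}f)'(0)$. Then $K(x,y)=\langle e_x,e_y\rangle_n$. We have shown that $\|e_x\|_n^2\gtrsim\Delta^{-1/2}$ in case (a) and $\|e_0'\|_n^2\gtrsim\Delta^{-3/2}$ in case (b).

By Cauchy–Schwarz and the boundedness of $zF(z)$ and $z^2F(z)$,
$$\|e_x-e_y\|_n^2\lesssim|x-y|/\Delta,\qquad\|e_x/x-e_0'\|_n^2\lesssim x/\Delta^2,$$
where the second bound uses $e_0=0$ in case (b). Both claims follow. ∎
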